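# How many covariates can a regression discontinuity design accommodate?

Claude

*Autonomous unpublished manuscript*

**Abstract**

If covariates are distributed differently on the two sides of the threshold, the regression discontinuity design (RDD) has to adjust for them. Frölich (2007) showed that nonparametric adjustment preserves the rate $n^{-2/5}$ for any fixed number $L$ of covariates, given $\lambda>L/2$ derivatives. This paper determines how fast $L$ may grow. The model has a bounded outcome, covariates in a cube with an arbitrary unknown distribution, overlap, a first stage bounded away from zero, two derivatives in the running variable, and directional derivatives of each order $j\le\lambda$ in the covariates bounded by $B^j$. For $\lambda>L/2$, including $\lambda=\infty$, the rate $n^{-2/5}$ is attainable up to $L$ of order $(\log n/\log\log n)^{12/7}$. It is not attainable beyond this order, even with independent uniform covariates. Uniformly consistent estimation ends at order $(\log n/\log\log n)^2$. The minimax exponent is derived for all growth rates of $L$ and $\lambda$. Under selection on observables and the same smoothness, root-$n$ estimation of the average treatment effect ends at order $(\log n/\log\log n)^{5/3}$.

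## 1 Introduction

This paper determines how many covariates can be controlled for, fully nonparametrically, in a regression discontinuity design. The critical number is found up to a constant factor, together with the minimax exponent on both sides of it.

Units just left and just right of a threshold often differ in observed characteristics. Firms choose their size with a regulatory cutoff in mind. Houses are built differently on the two sides of a school district boundary, as in Black (1999). The comparison studied by Hahn, Todd and van der Klaauw (2001) and Porter (2003) is then biased. Frölich (2007), see also Frölich and Huber (2019), identified the effect on the compliers by conditioning on covariates $X$, and estimated it at the univariate rate $n^{-2/5}$. His result holds for every fixed $L=\dim X$ if the regression functions have more than $L/2$ derivatives. He concluded that the estimator escapes the curse of dimensionality, and noted in his footnote 10 that a growing number of covariates remained to be examined.

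This remaining case matters because conditioning is credible only if $X$ contains everything on which units sort. A result for fixed $L$ leaves the effect of the dimension in its constants and remainder terms. It cannot say whether smoothness makes a long list of covariates affordable.

Suppose that $\lambda>L/2$ and that directional derivatives of order $j\le \lambda$ are bounded by $B^j$. Under the further conditions of Assumption 1 below, the minimax absolute error with $L\approx(\log n)^a$ covariates is as follows.

| Growth of $L$ | Minimax error |
|---|---|
| $a<12/7$ | of order $n^{-2/5}$ |
| $12/7\le a<2$ | $n^{-(2-a)/(a-1)+o(1)}$ |
| $a\ge2$ | bounded away from zero |

The table applies to infinitely differentiable functions as well. In the first range, an estimator is constructed that has Frölich's asymptotic variance and needs no assumption on the distribution of $X$ in the cube. Theorem 2 extends the table to every degree of smoothness.

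Most later work on covariates in the RDD assumes that they are balanced at the threshold and uses them to reduce variance. Examples are Calonico, Cattaneo, Farrell and Titiunik (2019), Noack, Olma and Rothe (2021) and, with many covariates under sparsity, Kreiss and Rothe (2023). Peng and Ning (2019) allow imbalance in fixed dimension.

For selection on observables, Robins and Ritov (1997) showed that uniformly consistent estimation fails without smoothness. Minimax theory under smoothness is due to Robins et al. (2008, 2009). Liu, Mukherjee, Newey and Robins (2017) weakened the conditions on the covariate density, and Bonvini and Kennedy (2022) treated continuous treatments. Aronow and Lopatto (2026) and Hou and Li (2026) study rough covariate densities. These smoothness results keep the dimension fixed. Zeng, Balakrishnan, Han and Kennedy (2024) consider many discrete cells without smoothness. Cytrynbaum (2026) finds a barrier at dimension $\log n$ for covariate balance in experiments under fixed smoothness.

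In numerical analysis, smooth functions of many variables have been studied by Novak and Woźniakowski (2009), Hinrichs, Novak, Ullrich and Woźniakowski (2014), Vybíral (2014) and Kunsch (2017). The use of Taylor polynomials of growing degree, and complexities exponential in $\sqrt L$, are known from that work. It concerns approximating or integrating a function without noise. To my knowledge, the critical dimensions for treatment effects derived here are new.

Section 2 sets out the model. Section 3 gives the main results and the estimator. Section 4 considers selection on observables and a second way of bounding derivatives.

## 2 RDD with many covariates

The data are $n$ iid copies of $(Y,D,Z,X)$. The outcome satisfies $|Y|\le1$, the treatment $D$ is binary, and the running variable $Z$ has its threshold at zero. The covariates lie in $\mathcal X=[-1,1]^L$. Their distribution $\mu$ is unknown and unrestricted, so they may be discrete, continuous or dependent.

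For $z\in(0,1]$, let $f^\pm(x,z)$ be the conditional density of $Z$ at $\pm z$ given $X=x$, and let
$$m^\pm(x,z)=E[Y|X=x,Z=\pm z],\qquad d^\pm(x,z)=E[D|X=x,Z=\pm z].$$
When the argument $z$ is omitted, the limit $z\downarrow0$ is meant. The parameter of interest is
$$\gamma=\frac1\Delta\int(m^+-m^-)(f^++f^-)\,d\mu,\qquad \Delta=\int(d^+-d^-)(f^++f^-)\,d\mu. \tag{1}$$
If the density of $Z$ is continuous at zero, Bayes' rule turns (1) into formula (9) of Frölich (2007). Under his identifying assumptions it is the average effect on the local compliers.

Write $\partial_v^j$ for the $j$-th derivative in $x$ along a vector $v$ of Euclidean length one. Fix $B\ge4$ and let $\lambda\in\{1,2,\dots,\infty\}$.

**Assumption 1:**

i) Overlap: $1/B\le f^\pm(x,z)\le B$.

ii) First stage: $\Delta\ge1/B$.

iii) Smoothness in $z$: $m^\pm,d^\pm,f^\pm$ have two continuous derivatives in $z\in[0,1]$, bounded by $B$.

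iv) Smoothness in $x$: at $z=0$, each of these six functions $g$ is $\lambda$ times continuously differentiable on $\mathcal X$, and $|\partial_v^jg|\le B^j$ for all $v$ and $1\le j\le\lambda$.

Once $L$ grows, one has to say how large the derivatives may be. Condition (iv) treats all directions alike and its bounds do not grow with $L$. For example, it admits averages of functions $\cos(\beta'x+\beta_0)$ with $|\beta|\le B$. With independent covariates, this is the scaling that keeps the variance of the index $\beta'x$ bounded. Section 4.2 considers bounds on partial derivatives only.

Let $L$ and $\lambda$ depend on $n$, and define
$$R_n=\inf_{\hat\gamma}\sup_PE_P|\hat\gamma-\gamma|,$$
where $P$ ranges over all distributions satisfying Assumption 1. The estimator may use $B$ and $\lambda$. Let $R_n^U\le R_n$ be the same risk when $X$ is known to be uniform on $\mathcal X$.

If $f^+=f^-$ were known, $\gamma$ could be estimated at rate $n^{-2/5}$ for any $L$ by ignoring $X$. The limits below are therefore the cost of allowing covariate imbalance.

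## 3 Statistical properties

Throughout, $\ell=\log n$ and $t=\log\log n$.

### 3.1 The critical number of covariates

**Theorem 1 (Critical dimensions)** *Let Assumption 1 hold with $\lambda>L/2$, where $\lambda=\infty$ is permitted. There is a constant $c>0$, depending only on $B$, such that as $n\to\infty$:*

*a) If $L\le c\,(\ell/t)^{12/7}$, then $R_n\asymp R_n^U\asymp n^{-2/5}$.*

*b) If $L\ge200\,(\ell/t)^{12/7}$, then $n^{2/5}R_n^U\to\infty$, and hence $n^{2/5}R_n\to\infty$.*

*c) If $L\le c\,(\ell/t)^2$, then $R_n\to0$.*

*d) If $L\ge200\,(\ell/t)^2$, then $\liminf R_n>0$.*

(Proof in appendix.)

In terms of sample size, the univariate rate requires $\log n$ to be of order at least $L^{7/12}\log L$, and a sufficiently large multiple of this is enough.

The exponent $12/7$ has a short explanation. Ignore factors of the form $C^k$. Polynomials of degree $k\ll L$ have $(L/k)^k$ coefficients and approximate the functions in Assumption 1 with error $(\sqrt L/k)^k$. A well constructed estimator has a bias equal to the square of this error and can use about $n$ coefficients. Setting $(L/k)^k=n$ and $(L/k^2)^k=n^{-2/5}$ gives $L^7=k^{12}$ and $k\asymp\ell/t$. The difficulty in part (a) is to use nearly $n$ coefficients when only $n^{4/5}$ observations lie within the usual bandwidth.

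All lower bounds use sharp designs in which $Z$ is uniform and the conditional means of the potential outcomes given $(X,Z)$ are continuous in $Z$. They therefore do not rest on weak compliance or on a failure of identification. Part (d) uses discrete covariate distributions and is not claimed for $R_n^U$.

### 3.2 The minimax exponent for any smoothness

Now drop the requirement $\lambda>L/2$. Suppose that the limits
$$a=\lim\frac{\log L}{t},\qquad b=\lim\frac{\lambda t}{\ell},\qquad \kappa=\lim\frac\lambda L$$
exist in $[0,\infty]$. Every sequence $(L,\lambda)$ has a subsequence along which they do. Define the effective smoothness
$$\sigma=\begin{cases}\kappa+(1-a/2)\,b,&a\le1,\\[2pt] (1-a/2)\min\{b,\ 1/(a-1)\},&1<a<2,\\[2pt] 0,&a\ge2.\end{cases} \tag{2}$$

**Theorem 2 (Minimax exponent)** *Under Assumption 1, if these limits exist,*
$$R_n=n^{-\min\{2/5,\ 2\sigma\}+o(1)}.$$
*If $\sigma>1/5$, then $R_n\asymp n^{-2/5}$. If $\sigma<1/5$, then $R_n^U\ge n^{-4\sigma/(1+5\sigma)-o(1)}$, so the univariate rate also fails for uniform covariates.*

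(Proof in appendix.)

For fixed $L$ one has $\sigma=\lambda/L$. The univariate rate then holds for $\lambda>L/5$ and fails for $\lambda<L/5$. Two derivatives suffice for nine covariates, compared with three under the condition $\lambda>L/2$. The assumptions are not nested, however. Frölich requires $\lambda-1$ derivatives of the joint density, whereas Assumption 1 requires $\lambda$ derivatives of the conditional density of $Z$ and nothing of $\mu$.

For $L\approx\ell^a$ with $1\le a<12/7$, the critical number of derivatives is asymptotically $2\ell/\{5(2-a)t\}$, a vanishing fraction of $L$. For $a>12/7$, no number of derivatives is enough.

### 3.3 The estimator and its asymptotic distribution

The numerator of (1) is $\Psi=\int\Phi(\theta(x))\,d\mu$, where
$$\theta=(m^+f^+,\ m^-f^-,\ f^+,\ f^-),\qquad \Phi(\theta)=\Big(\frac{\theta_1}{\theta_3}-\frac{\theta_2}{\theta_4}\Big)(\theta_3+\theta_4).$$
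Let $\mathcal K$ be a bounded kernel supported on $[0,1]$ with $\int\mathcal K=1$ and $\int u\mathcal K(u)du=0$, such as Frölich's boundary kernel after normalization. Write $\mathcal K_h(z)=\mathcal K(z/h)/h$. The vector
$$W(h^2)=\big(Y\mathcal K_h(Z),\ Y\mathcal K_h(-Z),\ \mathcal K_h(Z),\ \mathcal K_h(-Z)\big)$$
has conditional mean $\theta(X)+O(h^2)$ given $X$. Its argument is the order of its bias.

Take $n$ even and split the sample in halves. One half gives a preliminary estimate $\hat\theta$. On the other half $I$, compute
$$\frac2n\sum_{i\in I}\Big\{\Phi(\hat\theta(X_i))+\nabla\Phi(\hat\theta(X_i))'\big(W_i(h^2)-\hat\theta(X_i)\big)\Big\}+\hat{\mathcal Q}. \tag{3}$$
Here $\hat{\mathcal Q}$ estimates the quadratic term in the expansion of $\Phi(\theta)$ around $\hat\theta$. Exchange the halves and average to obtain $\hat\Psi$. Replace $Y$ by $D$ to obtain $\hat\Delta$, and set $\hat\gamma=\hat\Psi/\max\{\hat\Delta,1/(2B)\}$.

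Corrections of this kind go back to work on integral functionals, such as Birgé and Massart (1995), and to Robins et al. (2008). The version defined in Appendix A.1 has two particular features.

First, each level of resolution in $x$ has its own bandwidth in $z$. Fine components of $\theta$ are small, and in a quadratic term the smoothing bias of one factor is multiplied by the other. Fine components can therefore be estimated from observations far from the threshold.

Second, the correction is computed conditionally on the covariates, and observations with high leverage are passed down to coarser levels. This is why no assumption on $\mu$ is needed.

Let $\tilde Y=Y-\gamma D$, $w^\pm=m^\pm-\gamma d^\pm$ and $F=f^++f^-$. With all functions evaluated at $X$, define
$$\varphi=\mathcal K_h(Z)\Big\{\frac F{f^+}(\tilde Y-w^+)+w^+-w^-\Big\}+\mathcal K_h(-Z)\Big\{-\frac F{f^-}(\tilde Y-w^-)+w^+-w^-\Big\}.$$

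**Theorem 3 (Asymptotic distribution)** *Assume the conditions of Theorem 1(a), or those of Theorem 2 with $\sigma>1/5$. Let $nh\to\infty$ and $nh^5=O(1)$. Along any sequence of distributions satisfying Assumption 1,*
$$\hat\gamma-\gamma=\frac1{n\Delta}\sum_{i=1}^n\varphi_i+o_p\big((nh)^{-1/2}\big),\qquad E\varphi=O(h^2).$$
*Suppose also that $\mathrm{Var}(\tilde Y|X=x,Z=\pm z)$ converges as $z\downarrow0$, uniformly in $x$ and $n$, to $s_\pm^2(x)\ge1/B$. Then*
$$\sqrt{nh/\mathcal V}\,\big(\hat\gamma-\gamma-E\varphi/\Delta\big)\to N(0,1),$$
*where*
$$\mathcal V=\frac{\int\mathcal K^2}{\Delta^2}\int\Big\{F^2\Big(\frac{s_+^2}{f^+}+\frac{s_-^2}{f^-}\Big)+F\,(w^+-w^-)^2\Big\}d\mu.$$

(Proof in appendix.)

This is the variance in Frölich's Theorem 2 with equal bandwidths. His Proposition 3, on variance reduction by balanced covariates, is a comparison of such formulas. With equal bandwidths it thus carries over to $\hat\gamma$ for up to $c(\ell/t)^{12/7}$ covariates.

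## 4 Extensions

### 4.1 Selection on observables

Suppose that there is no running variable and that $D$ is independent of the potential outcomes given $X$. Let $\pi(x)=P(D=1|X=x)$ and $m^d(x)=E[Y|X=x,D=d]$. The average treatment effect is $\int(m^1-m^0)\,d\mu$.

**Theorem 4 (Average treatment effect)** *Let $|Y|\le1$ and $1/B\le\pi\le1-1/B$, and let $\pi,m^0,m^1$ satisfy Assumption 1(iv). Define $R_n$ and $R_n^U$ for the average treatment effect.*

*a) Theorem 1 holds with $2/5$ replaced by $1/2$ and $12/7$ replaced by $5/3$.*

*b) If the limits defining (2) exist, $R_n=n^{-\min\{1/2,\,2\sigma\}+o(1)}$.*

*c) Suppose that $\sigma>1/4$, or that $\lambda>L/2$ and $L\le c(\ell/t)^{5/3}$. Then there is an estimator that equals, up to $o_p(n^{-1/2})$ uniformly over the model, the sample mean of*
$$m^1-m^0+\frac{D(Y-m^1)}\pi-\frac{(1-D)(Y-m^0)}{1-\pi}.$$

(Proof in appendix.)

The estimator in (c) has the efficient influence function of Hahn (1998). For fixed $L$, the boundary $\lambda/L=1/4$ is that of Robins et al. (2008, 2009). The contribution of Theorem 4 is the dependence on a growing $L$.

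### 4.2 Bounds on partial derivatives

The critical dimension depends on how smoothness is measured. One may instead bound only the partial derivatives, which gives a larger model.

**Proposition 5 (Partial derivatives)** *In the RDD, replace the bound in Assumption 1(iv) by $|\partial^\beta g|\le B^{|\beta|}$ for all multi-indices with $1\le|\beta|\le\lambda$. Let $\lambda>L/2$. There are constants $c,C>0$, depending only on $B$, such that $R_n\asymp n^{-2/5}$ if $L\le c\log n$, and $\liminf R_n>0$ if $L\ge C\log n$.*

(Proof in appendix.)

## 5 Conclusions

Smoothness protects covariate adjustment in the RDD from the curse of dimensionality only up to a polylogarithmic number of covariates. Under Assumption 1 with $\lambda>L/2$, the univariate rate is attainable up to order $(\log n/\log\log n)^{12/7}$, and uniform consistency up to order $(\log n/\log\log n)^2$. Both orders are sharp. Guarantees for longer lists of covariates must rest on further restrictions, such as sparsity, additivity or balance.

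These are asymptotic worst-case statements, and the constants have not been optimized. The preliminary estimator searches over a large finite set and is not meant for computation. Whether a practical estimator reaches the same limit is left open.

## Appendix

To cover both designs, let $\eta=1/2$ in the RDD and $\eta=0$ under selection on observables. Put $p=2+\eta$. The benchmark rate is $n^{-1/p}$ and the critical exponent of $\ell/t$ is $(2p+1)/(p+1)$. Unless stated otherwise, constants $C$ depend only on $B$ and $\mathcal K$.

### A.1 A general risk bound

Let $\mathcal F$ be the class of $\lambda$ times continuously differentiable functions on $\mathcal X$ with $|\partial_v^jg|\le B(2B)^j$ for $0\le j\le\lambda$. By the product rule, the coordinates of $\theta$ lie in $\mathcal F$. The values of $\theta$ lie in the box $\Theta=[-B,B]^2\times[1/B,B]^2$, on which $\Phi$ has bounded derivatives up to order three. A Taylor expansion in $z$ gives, for $0<\alpha\le1$,
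$$|E[W(\alpha)|X]-\theta(X)|\le C\alpha,\qquad |W(\alpha)|\le C\alpha^{-\eta},\qquad E\big[|W(\alpha)|^2\,\big|\,X\big]\le C\alpha^{-\eta}. \tag{4}$$

Let $N(\varepsilon)$ be the smallest dimension of a linear space of bounded measurable functions that approximates every member of $\mathcal F$ within $\varepsilon$ in the sup norm. Call a pair $\Gamma\ge1$, $q\ge2$ *admissible* if
$$N(\varepsilon)\le\Gamma\varepsilon^{-q}\quad\text{for all }\varepsilon\in[n^{-1/q},1].$$
Fix such a pair. No constant below depends on it. Define
$$r=(\Gamma/n)^{\min\{2/q,\ 4/(2p+q)\}},$$
and suppose $r\le1/4$. Then $r\ge n^{-2/q}\ge 1/n$ and
$$\Gamma/n\le r^{q/2},\qquad \Gamma/n\le r^{(2p+q)/4},\qquad \Gamma/n\le r^{(p+q)/3}. \tag{5}$$
The third exponent is a convex combination of the first two.

Let $\varepsilon_j=2^{-j}$, and let $J\le C\ell$ be the largest integer with $\varepsilon_J\ge\sqrt r$. Taking sums of approximating spaces gives nested spaces $\{0\}=V_0\subset V_1\subset\dots\subset V_J$. For $j\ge1$, $V_j$ approximates $\mathcal F$ within $\varepsilon_j$ and has dimension at most $N_j=2\Gamma\varepsilon_j^{-q}$.

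The preliminary estimator applies the minimum distance idea of Yatracos (1985) at all levels at once.

**Lemma 6** *There is an estimator $\hat\theta$, based on $n/2$ observations, with coordinates in $\mathcal F$ and values in $\Theta$, such that $E\int|\hat\theta-\theta|^3d\mu\le C\ell^2r$.*

*Proof.* Treat one coordinate $g$ of $\theta$, and write $W$ for the matching coordinate of $W$. Among the members of $\mathcal F$ with values in the corresponding side of $\Theta$, choose a maximal set $\mathcal F_j$ with pairwise sup distances above $4\varepsilon_j$. It is a $4\varepsilon_j$-net. The approximants of its elements in $V_j$ are $2\varepsilon_j$-separated and bounded by $B+1$. A volume comparison gives $\log|\mathcal F_j|\le CN_j\ell$.

For a constant $A$ chosen below, consider the sets $S=\{g_1-g_2>A\varepsilon_j\}$ with $g_1,g_2\in\mathcal F_j$. Let $P_n$ be the empirical distribution and put $\pi_j=N_j\ell/(n\varepsilon_j^p)$.

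Apply Bernstein's inequality conditionally on the covariates, using (4), and take a union bound. With probability at least $1-1/n$, for all $j$ and $S$,
$$|P_n[(W(\varepsilon_j)-g)1_S]|\le C\Big\{\varepsilon_jP_n(S)+\sqrt{P_n(S)\varepsilon_j^2\pi_j}+\varepsilon_j^2\pi_j\Big\}\le C_1\varepsilon_j\{P_n(S)+\pi_j\}.$$
The constant $C_1$ does not depend on $A$. In the same way, $\mu(S)\le2P_n(S)+C\pi_j$ for all $j$ and $S$ with probability at least $1-1/n$. Work on the intersection of these events.

Let $\hat g$ be the first element of $\mathcal F_J$ that satisfies
$$|P_n[(W(\varepsilon_j)-\hat g)1_S]|\le(C_1+4)\varepsilon_j\{P_n(S)+\pi_j\}\quad\text{for all }j,S.$$
If there is none, take any element. On our event, the element nearest to $g$ qualifies.

Choose $g_1,g_2\in\mathcal F_j$ within $4\varepsilon_j$ of $\hat g$ and $g$, respectively. On the corresponding set $S$ we have $\hat g-g>(A-8)\varepsilon_j$. Hence
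$$(A-8)P_n(S)\le(2C_1+4)\{P_n(S)+\pi_j\}.$$
With $A=4C_1+16$ this gives $P_n(S)\le\pi_j$. The set $S$ contains $\{\hat g-g>(A+8)\varepsilon_j\}$. Exchanging $g_1$ and $g_2$ treats the other sign, so
$$\mu(|\hat g-g|>C\varepsilon_j)\le C\min(1,\pi_j).$$

Since $\min(1,y)\le y^{3/(p+q)}$, the third inequality in (5) gives $\varepsilon_j^3\min(1,\pi_j)\le2\ell r$. Therefore
$$\int|\hat g-g|^3d\mu\le C\varepsilon_J^3+C\sum_{j=1}^J\varepsilon_j^3\min(1,\pi_j)\le C\ell^2r.$$
The excluded event contributes at most $C/n\le Cr$ to the expectation. ∎

The next lemma uses Lemma 1 of Cohen et al. (2015), in the following form. For any subspace $V\subset\mathbb R^m$ there is a diagonal matrix $\Lambda$ with entries in $[0,1]$, of which at most $4\dim V$ differ from one, such that all diagonal entries of the orthogonal projection onto $\Lambda V$ are at most $1/4$. The adjustment of the diagonal in the proof is the device of Hartley, Rao and Kiefer (1969).

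**Lemma 7** *Let $\{0\}=V_0\subset\dots\subset V_k\subset\mathbb R^m$ and $w\in[-1,1]^m$. There are a set $\mathcal E$ of at most $4\dim V_k$ indices and symmetric matrices $T_0,\dots,T_k$ with the following properties. Each $T_j$ has diagonal $\tilde w=(w_i1_{i\notin\mathcal E})_i$, the matrix $T_0$ is diagonal, and*
$$T_jV_j=0,\qquad \|T_j\|_{op}\le3,\qquad \|T_j-T_0\|_F\le6\sqrt{\dim V_j}.$$

*Proof.* Take $\Lambda$ for $V_k$ and let $\mathcal E=\{i:\Lambda_{ii}\ne1\}$. Let $H$ be the projection onto $\Lambda V_j$ and $P=I-H$. By nesting, $P_{ii}\ge3/4$. Since $P$ is a projection,
$$P_{ii}^2-\sum_{l\ne i}P_{il}^2=P_{ii}(2P_{ii}-1)\ge3/8.$$
The system $\sum_lP_{il}^2y_l=\tilde w_i$ is thus diagonally dominant and has a solution with $\max_l|y_l|\le8/3$.

Put $\Sigma=\mathrm{diag}(y)$ and $T_j=\Lambda P\Sigma P\Lambda$. Its diagonal entries are $\Lambda_{ii}^2\tilde w_i=\tilde w_i$. It annihilates $V_j$ and has norm at most $8/3$. Finally, $T_j-T_0$ is the off-diagonal part of $-\Lambda(H\Sigma+P\Sigma H)\Lambda$, whose Frobenius norm is at most $(16/3)\sqrt{\dim V_j}$. ∎

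*Definition of $\hat{\mathcal Q}$.* The quadratic term to be estimated is
$$\mathcal Q=\frac1n\sum_{i\in I}\big[(\theta-\hat\theta)'\,\nabla^2\Phi(\hat\theta)\,(\theta-\hat\theta)\big](X_i).$$
Up to a constant factor it is a sum of 16 terms $n^{-1}\sum_{i\in I}w_i\delta_i\tilde\delta_i$. Here $\delta$ and $\tilde\delta$ are coordinates of $\theta-\hat\theta$ at the sample points, and the weights $|w_i|\le1$ are known. Let $e(\alpha)$ and $\tilde e(\alpha)$ be the vectors of matching coordinates of $W_i(\alpha)-\hat\theta(X_i)$.

Start with $S_J=I$. For $k=J,\dots,1$, apply Lemma 7 to the restrictions of $V_0,\dots,V_k$ to the points in $S_k$. Call the matrices $T_{kj}$, and let $S_{k-1}$ be the exceptional set. Estimate the term by
$$\frac1n\sum_{k=1}^J\sum_{j=1}^ke(\alpha_j)'A_{kj}\,\tilde e(\alpha_j),\qquad A_{kj}=T_{k,j-1}-T_{kj},\qquad \alpha_j=r/\varepsilon_j, \tag{6}$$
where the vectors are restricted to $S_k$. Summing over the 16 terms gives $\hat{\mathcal Q}$. Note that $r\le\alpha_j\le\sqrt r$.

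**Lemma 8** *With $\alpha=h^2\le1$,*
$$E\Big|\hat\Psi-\frac1n\sum_{i=1}^n\nabla\Phi(\theta(X_i))'W_i(\alpha)\Big|\le C\ell^3\big(r+n^{-1/2}r^{1/12}\big)+C\big(\alpha+(n\alpha^\eta)^{-1/2}\big)\min(1,\ell r^{1/3}).$$

*Proof.* We first bound the error of (6). Condition on $\hat\theta$ and on the covariates in $I$, which fixes all matrices. Telescoping gives
$$\sum_{i\in I}w_i\delta_i\tilde\delta_i=\sum_{k=1}^J\sum_{j=1}^k\delta'A_{kj}\tilde\delta+\sum_{k=1}^J\delta'T_{kk}\tilde\delta+\sum_{i\in S_0}w_i\delta_i\tilde\delta_i.$$

*Omitted terms.* Both $\delta$ and $\tilde\delta$ are within $C\varepsilon_k$ of $V_k$ in the sup norm. Hence $|\delta'T_{kk}\tilde\delta|\le C|S_k|\varepsilon_k^2$. The last sum obeys the same bound with $k=0$. For $k=J$ the bound is at most $Cnr$. For $k<J$ we have $|S_k|\le4N_{k+1}$, so by (5) it is at most
$$C\Gamma\varepsilon_{k+1}^{2-q}\le C\Gamma r^{1-q/2}\le Cnr.$$

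*Estimated terms.* Fix $A=A_{kj}$. It has zero diagonal, bounded operator norm and $\|A\|_F\le C\sqrt{N_j}$. It annihilates $V_{j-1}$, so
$$\|A\delta\|\le C\min(\sqrt n\,\varepsilon_j,\ \|\delta\|),$$
and likewise for $\tilde\delta$.

Write $e(\alpha_j)=\delta+\beta+\zeta$ and $\tilde e(\alpha_j)=\tilde\delta+\tilde\beta+\tilde\zeta$. By (4), the biases $\beta_i,\tilde\beta_i$ are at most $C\alpha_j$. The pairs $(\zeta_i,\tilde\zeta_i)$ are independent and centered, with variances at most $C\alpha_j^{-\eta}$. The error $n^{-1}(e'A\tilde e-\delta'A\tilde\delta)$ has three parts.

1. The part without noise is at most $C(\alpha_j\varepsilon_j+\alpha_j^2)\le Cr$.

2. The part linear in the noise is centered, with standard deviation at most $Cn^{-1}\alpha_j^{-\eta/2}(\|\delta\|+\|\tilde\delta\|+\sqrt n\,\alpha_j)$. Lemma 6 gives $E\|\delta\|+E\|\tilde\delta\|\le C\sqrt n\,\ell r^{1/3}$. Also $\alpha_j^{-\eta/2}\le r^{-1/4}$. The expected absolute value of this part is thus at most $C\ell n^{-1/2}r^{1/12}$.

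3. The part $n^{-1}\zeta'A\tilde\zeta$ is centered because $A$ has zero diagonal. By (5), its standard deviation is at most
$$Cn^{-1}\alpha_j^{-\eta}\sqrt{N_j}\le C(\Gamma/n)\,r^{-\eta}\varepsilon_j^{\eta-q/2}\le C(\Gamma/n)\,r^{-\eta/2-q/4}\le Cr.$$

There are at most $C\ell^2$ pairs $(k,j)$. Hence $E|\hat{\mathcal Q}-\mathcal Q|\le C\ell^3(r+n^{-1/2}r^{1/12})$.

Now expand $\Phi(\theta)$ around $\hat\theta$. By Lemma 6 the averaged cubic remainder has expectation at most $C\ell^2r$. Up to these errors, (3) equals the average over $I$ of
$$\Phi(\theta)+\nabla\Phi(\hat\theta)'(W(\alpha)-\theta).$$
Replace $\nabla\Phi(\hat\theta)$ by $\nabla\Phi(\theta)$. Given $\hat\theta$, (4) bounds the expected absolute change by $C(\alpha+(n\alpha^\eta)^{-1/2})\|\hat\theta-\theta\|_{L_2(\mu)}$, and Lemma 6 applies again. Finally, $\Phi(\theta)=\nabla\Phi(\theta)'\theta$ because $\Phi$ is homogeneous of degree one. Averaging the two halves proves the lemma. ∎

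The sample mean in Lemma 8 has bias $O(\alpha)$ and standard deviation $O((n\alpha^\eta)^{-1/2})$. Moreover $|\gamma|\le4B^2$, so $|\hat\gamma-\gamma|\le C(|\hat\Psi-\Psi|+|\hat\Delta-\Delta|)$. Taking $\alpha=n^{-1/p}$ gives
$$R_n\le Cn^{-1/p}+C\ell^3\big(r+n^{-1/2}r^{1/12}\big). \tag{7}$$

### A.2 Approximation in growing dimension

**Lemma 9** *For large $n$, the following pairs are admissible.*

*a) If $0<s<\sigma$ and $s\le1/2$, with $s$ fixed: $q=1/s$ and some $\Gamma=n^{o(1)}$.*

*b) If $\lambda>L/2$ and $\ell^{5/4}\le L\le\ell^{7/4}$: $q=2p-1/t$ and $\Gamma=\exp\{CL^{(p+1)/(2p+1)}\}$.*

*c) If $\lambda>L/2$ and $\ell^{5/4}\le L\le(\ell/(70Bt))^2$: $q=10t$ and $\Gamma=n^{2/5}$.*

*Proof.* Divide $\mathcal X$ into $M^L$ equal cubes. On each, use the Taylor polynomial of degree $k-1$ at the center, where $1\le k\le\lambda$. Since $k!\ge(k/3)^k$,
$$\text{dimension}=M^L\binom{L+k-1}{k-1},\qquad \text{error}\le B\Big(\frac{6B\sqrt L}{Mk}\Big)^k. \tag{8}$$
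The logarithm of the binomial coefficient is at most $k\log\{3(1+L/k)\}$. This is $o(\ell)$ if $a\le1$ and $k=O(\ell/t)$.

(a) We show that $N(n^{-\nu s})\le n^{\nu+o(1)}$ for each fixed $\nu\in(0,1]$. The claim then follows from the monotonicity of $N$, by using arbitrarily fine finite grids of values $\nu$.

If $1<a<2$, take $M=1$ and $k\le\lambda$ with $k\sim\nu\min\{b,1/(a-1)\}\ell/t$. The log dimension is at most $(a-1+o(1))kt\le(\nu+o(1))\ell$. The log error is at most $-(1-a/2+o(1))kt=-(\nu\sigma+o(1))\ell$.

If $a\le1$ and $b=\infty$, take $M=1$ and $k=\lfloor2\ell/t\rfloor$. The dimension is $n^{o(1)}$ and the error is at most $n^{-1+o(1)}$.

If $a\le1$ and $b<\infty$, take $k=\lambda$ and $M=\lfloor n^{\nu/L}\rfloor\ge n^{\nu/L}/2$. The dimension is at most $n^{\nu+o(1)}$. The log error is at most
$$\log B-\frac{\nu\lambda\ell}L+\lambda\log\frac{12B\sqrt L}\lambda\le-\Big\{\frac{\nu\lambda}L+(1-a/2)b-o(1)\Big\}\ell.$$
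For $b=0$ this uses $\lambda\log(12B\sqrt L)=o(\ell)$. In all three cases the error is eventually below $n^{-\nu s}$.

(b) Take $M=1$. Given $\varepsilon\in[n^{-1/q},1]$, let $k\ge1$ be the smallest integer for which the error bound in (8) is at most $\varepsilon$. Then $k\le\ell\le\min(L,\lambda)$. Put $i=k-1$. If $i=0$, the dimension is one. Otherwise, minimality of $k$ gives
$$N(\varepsilon)\varepsilon^q\le B^5\Big\{\frac{6L}i\Big(\frac{6B\sqrt L}i\Big)^{2p-1/t}\Big\}^i\le B^5\Big(\frac{CL^{p+1}}{i^{2p+1}}\Big)^i,$$
where we used $i^{1/t}\le\ell^{1/t}<3$. The inequality $(y/i)^i\le\exp(y)$, with $y=(CL^{p+1})^{1/(2p+1)}$, gives the claim.

(c) Take $M=1$ and $k=\lfloor\ell/(5t)\rfloor$. The dimension is at most $\ell^{2k}\le n^{2/5}$. The error is at most $B2^{-k}\le n^{-1/(10t)}$. ∎

### A.3 Upper bounds in Theorems 1 and 2, and proof of Theorem 3

*Theorem 2.* If $0<\sigma\le1/(2p)$, Lemma 9(a) gives $r=n^{-2s+o(1)}$ for any $s<\sigma$. Then (7) yields $R_n\le n^{-2\sigma+o(1)}$. For $\sigma=0$ this holds because $\gamma$ is bounded.

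If $\sigma>1/(2p)$, choose $s$ with $1/(2p)<s<\min(\sigma,1/2)$. Then $q<2p$ and $r=n^{-4/(2p+q)+o(1)}$. Consequently
$$\ell^3\big(r+n^{-1/2}r^{1/12}\big)=o(n^{-1/p}), \tag{9}$$
and $R_n=O(n^{-1/p})$.

*Theorem 1(a) and (c).* Consider first those $n$ with $L\le\ell^{5/4}$. Every subsequence has a further subsequence along which $\sigma$ is defined, and there $\sigma\ge1/2$. So (9) holds with $q=3$ and the smallest admissible $\Gamma$.

Next let $\ell^{5/4}\le L\le c(\ell/t)^{(2p+1)/(p+1)}$. For small $c$, Lemma 9(b) gives $\log\Gamma\le\ell/(20t)$. Since $4p\le10$,
$$\log r\le-\frac\ell p\Big(1-\frac1{20t}\Big)\Big(1+\frac1{10t}\Big)\le-\frac\ell p\Big(1+\frac1{30t}\Big).$$
Thus (9) holds again, which proves the upper bound in (a).

In the remaining range of (c), Lemma 9(c) gives $r=\exp\{-3\ell/(25t)\}$. The right side of (7) then tends to zero.

*Theorem 3.* Under either hypothesis (9) holds. Since $nh^5=O(1)$, the bound in Lemma 8 is $o((nh)^{-1/2})$. Apply the lemma to $Y$ and to $D$ and compute $\nabla\Phi$. This gives
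$$\hat\Psi-\gamma\hat\Delta=\frac1n\sum_i\varphi_i+o_p\big((nh)^{-1/2}\big),\qquad \hat\Delta-\Delta=o_p(1).$$
By (4) and $\Psi=\gamma\Delta$, we have $E\varphi=O(h^2)$ and $E\varphi^2=O(1/h)$. The expansion follows.

Under the condition on the variances, the substitution $z=hu$ gives $h\,\mathrm{Var}(\varphi)=\Delta^2\mathcal V+o(1)$. This is bounded away from zero. Since $|\varphi|\le C/h$ and $nh\to\infty$, Lindeberg's condition holds. ∎

### A.4 Two testing bounds

In this section $D=1(Z\ge0)$, $Y\in\{-1,1\}$, $f^+=1/2$ and $m^-=0$. Let $P_0$ be the distribution with uniform $X$, $f^-=1/2$ and $m^+=0$. Fix a twice continuously differentiable function $\psi$ on $[0,\infty)$ that vanishes beyond one and has $\psi(0)=1$ and $\int\psi=0$.

The bound $R_n^U\ge n^{-2/5}/C$ is the usual two-point bound. Compare $P_0$ with $m^+=h^2\psi(z/h)/C$ for $h=n^{-1/5}$. The chi-square divergence of the samples is bounded, and $\gamma$ differs by $h^2/C$.

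For the other bounds, let $G_\xi$, $\xi\in\{-1,1\}^K$, be smooth odd functions on $\mathcal X$. Call a sequence $\varepsilon=\varepsilon_n$ *feasible* if, with probability tending to one for uniformly drawn $\xi$,
$$|\varepsilon\,\partial_v^jG_\xi(x)|\le1/8\quad\text{for all }x,\ v\text{ and }0\le j\le\lambda. \tag{10}$$

Part (a) of the next lemma uses Poisson sampling and moment matching, as in Wu and Yang (2016) and Zeng et al. (2024). Part (b) is Ingster's mixture argument; see Ingster and Suslina (2003).

**Lemma 10** *Let $\varepsilon$ be feasible.*

*a) Suppose that $K\ge n^\nu$ for a fixed $\nu>1$, and that there are points $x_1,\dots,x_K\in\mathcal X$ with $G_\xi(x_i)=\xi_i$ for all $\xi$ and $i$. Then $R_n\ge c_\nu\varepsilon^2$ for large $n$, where $c_\nu>0$.*

*b) Suppose that for uniform $X$ and all $\xi,\tilde\xi$ we have $E[G_\xi(X)G_{\tilde\xi}(X)]=\tau K^{-1}\sum_i\xi_i\tilde\xi_i$, where $0<\tau\le1$. Suppose further that $\sup|G_\xi|\le\ell^2$ with probability tending to one, that $\ell^2\varepsilon\to0$, and that $n^2\ell^2\varepsilon^{2p}/K\to0$. Then $R_n^U\ge\tau\varepsilon^2/C$ for large $n$.*

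*Proof.* (a) Fix an integer $H\ge2$ with $H(\nu-1)>1$, and put $\vartheta=2n/K\to0$. A Vandermonde matrix is invertible. So there is a function $s:\{1,\dots,H\}\to[-1/2,1/2]$ with
$$\sum_us(u)u>0,\qquad \sum_us(u)u^j=0\quad(j=2,\dots,H).$$

Define two priors, indexed by a sign. Independently for each $i\le K$, draw $U_i$ uniformly from $\{1,\dots,H\}$ and a sign $\rho_i$ with
$$E[\rho_i|U_i]=\pm s(U_i)\exp(\vartheta U_i).$$
Draw an independent uniform sign $\xi_i$ and put $\tilde\xi_i=\rho_i\xi_i$. Let $\mu$ give mass $U_i/(2\sum_lU_l)$ to each of $x_i$ and $-x_i$. These $2K$ points are distinct, by the interpolation property and oddness. Set
$$m^+(x,z)=\varepsilon G_\xi(x),\qquad f^-(x,z)=\tfrac12\{1+\varepsilon G_{\tilde\xi}(x)(1-2z)\}.$$

This always defines a distribution, since $|\varepsilon G|=\varepsilon\le1/8$ on the support of $\mu$. Both $\xi$ and $\tilde\xi$ are marginally uniform, so Assumption 1 holds with prior probability tending to one. By oddness, $Z$ is uniform, $\Delta=1$ and
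$$\gamma=\frac{\varepsilon^2}2\,\frac{\sum_iU_i\rho_i}{\sum_iU_i}.$$
By the law of large numbers, $\gamma/\varepsilon^2$ converges in probability to a positive constant under one prior and to its negative under the other. It remains to show that the priors cannot be distinguished.

Give the statistician a Poisson number of observations with mean $\vartheta\sum_iU_i\ge2n$. With probability tending to one there are at least $n$, so it suffices to treat this experiment. The data in the cells $\{x_i,-x_i\}$ are now independent, with Poisson counts of mean $\vartheta U_i$.

An observation in cell $i$ has $X=\varsigma x_i$ for a sign $\varsigma$. Relative to the uniform distribution of $(\varsigma,Z,Y)$, its density is
$$1+\varepsilon\varsigma\,\xi_i\,\big\{Y1(Z\ge0)+\rho_i(1+2Z)1(Z<0)\big\}. \tag{11}$$
Average a product of $j$ such factors over $\xi_i$. The result has the form $a_j+\rho_ib_j$, where $a_j$ and $b_j$ depend only on the observations, and $b_0=b_1=0$.

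On the event that the cell has $j$ observations, the two marginal densities therefore differ by
$$2b_j\,\frac{\vartheta^j}{j!}\,E[s(U_i)U_i^j].$$
This vanishes for all $j\le H$. The total variation distance between the experiments is thus at most
$$K\,P(\text{count}>H)\le K(\vartheta H)^{H+1}=2nH^{H+1}\vartheta^H\to0.$$
An estimator with maximal risk below a small multiple of $\varepsilon^2$ would distinguish the priors by its sign. This proves (a).

(b) Let $X$ be uniform and $h=C\ell\sqrt\varepsilon\to0$. Define $P_\xi$ by
$$m^+(x,z)=\varepsilon G_\xi(x)\psi(z/h),\qquad f^-(x,z)=\tfrac12\{1+\varepsilon G_\xi(x)\psi(z/h)\}.$$
Draw $\xi$ uniformly, conditional on (10) and on $\sup|G_\xi|\le\ell^2$. For large $C$, Assumption 1 holds. We have $\gamma=\tau\varepsilon^2/2$ under $P_\xi$ and $\gamma=0$ under $P_0$.

Under $P_0$, the inner product of the one-observation likelihood ratios of $P_\xi$ and $P_{\tilde\xi}$ is
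$$1+h\varepsilon^2\tau\Big(\int\psi^2\Big)\frac1K\sum_i\xi_i\tilde\xi_i.$$
Use $1+y\le\exp(y)$, then remove the conditioning, and then use $\cosh y\le\exp(y^2/2)$. The chi-square divergence of the mixture from $P_0^n$ satisfies
$$1+\chi^2\le(1+o(1))\exp(Cn^2h^2\varepsilon^4/K)\to1,$$
because $h^2\varepsilon^4=C\ell^2\varepsilon^{2p}$. Le Cam's inequality gives the claim. ∎

### A.5 Lower bounds in Theorems 1 and 2

The first two constructions have the form $G_\xi(x)=\xi'\phi(x)$ for an odd map $\phi:\mathcal X\to\mathbb R^K$. In both, $\phi(x_i)$ is the $i$-th unit vector, and $E[\phi(X)\phi(X)']=(\tau/K)I$ for uniform $X$.

*Block construction.* Let $Q$ be a power of two and $k\ge Q$ odd, with $kQ\le L$. Split the first $kQ$ coordinates into blocks $x_{(1)},\dots,x_{(k)}$ of length $Q$. With a $Q\times Q$ Hadamard matrix $\mathsf H$, put
$$\phi(x)=\bigotimes_{l=1}^k\mathsf Hx_{(l)}/Q.$$
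The points $x_i$ are those whose blocks are rows of $\mathsf H$, with any other coordinates zero. Here $K=Q^k$ and $\tau=3^{-k}$.

Each factor has length $|x_{(l)}|/\sqrt Q\le1$. By the product rule,
$$|\partial_v^j\phi|\le\Big(\sum_l|v_{(l)}|/\sqrt Q\Big)^j\le\omega^j,\qquad \omega=\sqrt{k/Q}.$$
Derivatives of order above $k$ vanish.

*Grid construction.* Let $\lambda<\infty$. Use $L'\le L$ coordinates and an odd $M\ge3$. Let $\Omega$ be the set of integer vectors in $(-M/2,M/2)^{L'}$. For grid points $x_i\in(2/M)\Omega$, let
$$g_i(x)=M^{-L'}\sum_{y\in\Omega}\cos\{\pi y'(x-x_i)\}.$$
These Dirichlet kernels satisfy $g_i(x_l)=1(i=l)$. They are orthogonal, with mean square $M^{-L'}$. Parseval's identity on the grid gives
$$\sum_i|\partial_v^jg_i(x)|^2=M^{-L'}\sum_{y\in\Omega}(\pi y'v)^{2j}\le(\pi M/2)^{2j}j^j.$$
The inequality holds because the coordinates of a uniform $y\in\Omega$ are independent and symmetric, with even moments below those of $N(0,M^2/4)$.

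Keep one point from each pair $\pm x_i\ne0$ and put $\phi_i(x)=g_i(x)-g_i(-x)$. Then $K=(M^{L'}-1)/2$ and $\tau=1-M^{-L'}$. For $j\le\lambda+1$ we have $|\partial_v^j\phi|\le2\omega^j$, with $\omega=2M\sqrt{\lambda+1}$.

The next lemma is the standard argument for random polynomials; see Kahane (1985).

**Lemma 11** *Suppose that $\phi$ depends on at most $\ell^2$ coordinates, that $K\le n^{O(1)}$, and that $1\le\omega\le n^{O(1)}$. Let $j_*\le\ell$, and suppose $|\partial_v^j\phi|\le2\omega^j$ for $j\le j_*+1$. Then, with probability tending to one, $|\partial_v^jG_\xi(x)|\le\ell^2\omega^j$ for all $x$, $v$ and $j\le j_*$.*

*Proof.* For fixed $(x,v,j)$, Hoeffding's inequality gives
$$P(|\partial_v^jG_\xi(x)|>\ell^2\omega^j/2)\le2\exp(-\ell^4/32).$$
For every $\xi$ and $j\le j_*+1$ we have $|\partial_v^jG_\xi|\le2\sqrt K\omega^j$. A symmetric multilinear form on Euclidean space attains its norm on the diagonal (Banach 1938), so the same bound holds for mixed directional derivatives. Hence $\omega^{-j}\partial_v^jG_\xi(x)$ is Lipschitz in $(x,v)$ with constant $n^{O(1)}$. A net of $\exp(O(\ell^3))$ points approximates its supremum within one. A union bound finishes the proof. ∎

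*Proof of Theorem 1(b).* Let $Q$ be the smallest power of two that is at least $(128\,\ell/t)^{p/(p+1)}$. Let $k$ be the smallest odd integer with $(Q/64)^k\ge n$. Then $k\sim(1+1/p)\ell/t$. For large $n$,
$$Q\le k\le2\ell/t,\qquad Q^{1+1/p}\ge64k,\qquad kQ\le128\,(\ell/t)^{(2p+1)/(p+1)}\le L.$$

Use the block construction with $\varepsilon^2=4^kn^{-1/p}=n^{-1/p+o(1)}$. Minimality of $k$ gives $n>(Q/64)^{k-2}$, and so $n^{-1/p}\le Q\,(8Q^{-1/p})^k$. Therefore
$$\varepsilon^2\omega^{2k}=n^{-1/p}(4k/Q)^k\le Q\big(32k/Q^{1+1/p}\big)^k\le Q\,2^{-k}.$$
This tends to zero faster than any power of $1/\ell$. By Lemma 11 with $j_*=k$, $\varepsilon$ is feasible even for $\lambda=\infty$.

Furthermore,
$$n^2\ell^2\varepsilon^{2p}/K\le\ell^2n(32/Q)^k\le\ell^22^{-k}\to0.$$
Lemma 10(b) gives $R_n^U\ge(4/3)^kn^{-1/p}/C$. ∎

*Proof of the lower bounds in Theorem 2.* In view of the two-point bound, only $\sigma<1/(2p)$ needs attention. Let $a<2$ and fix $\nu>1$. We choose a construction with
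$$K\ge n^\nu,\qquad \tau=n^{-o(1)},\qquad \omega^{j_*}\le n^{\nu\sigma+o(1)}. \tag{12}$$

If $a>1$, use blocks. Let $Q$ be the largest power of two not above $L/\ell$, and $k$ the smallest odd integer with $Q^k\ge n^\nu$. Then $k\sim\nu\ell/((a-1)t)$ and $\log\omega\sim(1-a/2)t$. With $j_*=\min(\lambda,k)$,
$$j_*\log\omega=\big[(1-a/2)\min\{b,\nu/(a-1)\}+o(1)\big]\ell\le(\nu\sigma+o(1))\ell.$$

If $a\le1$, then $b$ and $\kappa$ are finite. Use the grid with $L'=\min(L,\lceil\ell\rceil)$ and the smallest odd $M$ with $M^{L'}\ge3n^\nu$. Then $M\le9n^{\nu/L'}$ and $\lambda/L'\to\kappa$. With $j_*=\lambda=O(\ell/t)$,
$$j_*\log\omega\le\frac{\nu\lambda\ell}{L'}+\frac\lambda2\log(\lambda+1)+O(\lambda)\le(\nu\kappa+b/2+o(1))\ell\le(\nu\sigma+o(1))\ell.$$

This proves (12). By Lemma 11, $\varepsilon=n^{-\nu\sigma-\iota}$ is feasible for every fixed $\iota>0$. Apply Lemma 10(a) and let $\nu\downarrow1$ and $\iota\downarrow0$. This gives $R_n\ge n^{-2\sigma-o(1)}$.

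For the bound on $R_n^U$ in the RDD, take $\nu=2/(1+5\sigma)>1$. Then $n^2\ell^2\varepsilon^5/K\le\ell^2n^{-5\iota}\to0$. Lemma 10(b) gives $R_n^U\ge n^{-2\nu\sigma-2\iota-o(1)}$, and we let $\iota\downarrow0$.

If $a\ge2$, use the block construction on $\lfloor\ell^{a'}\rfloor$ coordinates with $\lambda=\infty$, and let $a'\uparrow2$. Both risks are then at least $n^{-o(1)}$. ∎

*Proof of Theorem 1(d).* Use $L'=\lceil200(\ell/t)^2\rceil$ coordinates. Put $K=n^2$ and $\delta=(L')^{-1/5}$. Since $(L')^{3/5}/\ell\to\infty$, Hoeffding's inequality and a union bound give points $x_1,\dots,x_K\in\{-1,1\}^{L'}$ with $|x_i'x_l|\le\delta L'$ for $i\ne l$.

Let $u_i(y)=x_i'y/L'$ for $|y|\le\sqrt{L'}$, so that $|u_i(y)|\le1$. By Gershgorin's theorem, the Gram matrix of any $\lfloor1/\delta\rfloor$ of the vectors $x_i/\sqrt{L'}$ has norm at most two. Hence the $\lfloor1/\delta\rfloor$ largest values $u_i(y)^2$ sum to at most two, and all others are at most $3\delta$. For every $k\ge2$ it follows that
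$$\sum_i|u_i(y)|^k\le2+K(3\delta)^{k/2}. \tag{13}$$

Let $k$ be the largest odd integer not above $\sqrt{L'}$. The logarithm of the last term in (13) is $(2-\sqrt{200}/5+o(1))\ell\to-\infty$. So the sum is at most three.

The matrix $(u_i(x_l)^k)$ has unit diagonal, and its off-diagonal absolute row sums are at most $K\delta^k\le1/2$. For every $\xi$ there are thus coefficients $|\beta_i|\le2$ such that $G_\xi=\sum_i\beta_iu_i^k$ satisfies $G_\xi(x_l)=\xi_l$ for all $l$. For $j\le k$, Hölder's inequality and (13) give
$$|\partial_v^jG_\xi(x)|\le2\Big(\frac k{\sqrt{L'}}\Big)^j\sum_i|u_i(x)|^{k-j}\,|u_i(\sqrt{L'}\,v)|^j\le6.$$
Higher derivatives vanish. So $\varepsilon=1/48$ is feasible, and Lemma 10(a) applies with $\nu=2$. ∎

### A.6 Proof of Theorem 4

Take
$$\theta=(\pi m^1,\ (1-\pi)m^0,\ \pi,\ 1-\pi),\qquad W(\alpha)=(DY,\ (1-D)Y,\ D,\ 1-D).$$
Then (4) holds with $\eta=0$, and $\int\Phi(\theta)d\mu$ is the average treatment effect. The arguments of A.1 to A.3 apply with $p=2$ and $\alpha=n^{-1/2}$, and give all upper bounds. The quantity $\nabla\Phi(\theta)'W$ is the expression in (c). So (c) follows from Lemma 8 and (9).

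The lower bound of order $n^{-1/2}$ follows from a constant shift in $m^1$. The constructions of A.5 were given for both values of $p$. It remains to adapt Lemma 10. Let $Y\in\{-1,1\}$ and $m^0=0$.

For Lemma 10(a), keep the priors and set
$$\pi=\tfrac12(1-\varepsilon G_{\tilde\xi}),\qquad m^1=\frac{\varepsilon G_\xi(1+\varepsilon G_{\tilde\xi})}{1-\varepsilon^2}.$$
Under (10), the product rule and $B\ge4$ give the required derivative bounds. On the support of $\mu$ we have $\pi m^1=\varepsilon G_\xi/2$. Thus (11) becomes
$$1+\varepsilon\varsigma\,\xi_i\{DY-\rho_i(2D-1)\}.$$
The effect is $\varepsilon^2\sum_iU_i\rho_i/\{(1-\varepsilon^2)\sum_iU_i\}$. The rest of the proof is unchanged.

Lemma 10(b) is needed only for the analogue of Theorem 1(b), where $\varepsilon=n^{-1/4+o(1)}$. Set
$$\pi=\tfrac12(1-\varepsilon G_\xi),\qquad m^1=\varepsilon G_\xi+\varepsilon^2G_\xi^2.$$
The effect is $\tau\varepsilon^2$. Relative to $\pi=1/2$ and $m^1=0$, the likelihood ratio is
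$$1+\varepsilon G_\xi\{DY-(2D-1)\}-DY\varepsilon^3G_\xi^3.$$
Deleting the cubic term leaves a probability density. It changes the squared Hellinger distance of the sample by at most $Cn(\ell^2\varepsilon)^6\to0$. After the deletion, the inner product of two likelihood ratios is $1+\tfrac32\varepsilon^2\tau K^{-1}\sum_i\xi_i\tilde\xi_i$. The chi-square bound then holds as before. ∎

### A.7 Proof of Proposition 5

Define $\mathcal F$ by $|\partial^\beta g|\le B(2B)^{|\beta|}$ for $|\beta|\le\lambda$. Section A.1 applies unchanged. With $k=\lfloor L/2\rfloor+1\le\lambda$, the piecewise Taylor error is at most
$$B(2BL/M)^k/k!\le B(12B/M)^k.$$
The choice $M=\lceil12B^2\varepsilon^{-2/L}\rceil$ makes this at most $\varepsilon$. The dimension is at most $(4M)^L\le C^L\varepsilon^{-2}$. If $L\le c\ell$ with $c$ small, then $q=2$ and $\Gamma=n^{1/10}$ are admissible. This gives $r\le n^{-1/2}$, and (7) yields $R_n=O(n^{-2/5})$. The two-point bound matches this rate.

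For the second claim, repeat the proof of Theorem 1(d) with $L'=\lceil C\ell\rceil$, $\delta=1/12$, and $k$ the largest odd integer not above $L'/2$. For large $C$, the points and the interpolants exist, and $K2^{-k/2}\le1$. Any partial derivative of $G_\xi$ of order $j\le k$ is bounded by
$$2\cdot2^{-j}\sum_i|u_i(x)|^{k-j}.$$
For $j\le k/2$ this is at most six, by (13). For $j>k/2$ it is at most $2K2^{-k/2}\le2$. The proof of Lemma 10(a) applies with partial derivatives in (10) and $\varepsilon=1/48$. ∎
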